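# Scalarization Bias under Noisy Ratings: Minimax Rates for Constrained Multi-Objective Average-Reward RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained multi-objective reinforcement learning (RL), an agent maximizes a concave utility $f$ of $M$ average rewards subject to a concave constraint $g$ on $N$ average costs. Evaluating these functions on a finite trajectory is biased. When they are known, Multi-Level Monte Carlo (MLMC) controls the bias at logarithmic cost, and $\tilde O(\varepsilon^{-2})$ steps suffice. We ask what the bias costs when $f$ and $g$ are unknown and each episode yields one rating, with noise level $\sigma$, of a stretch that actually occurred. For smooth scalarizations and $D=\max\{M,N\}\ge2$, we prove that the minimax number of steps is

$$\tilde\Theta\big(\varepsilon^{-2}+\sigma^2\varepsilon^{-2-\gamma/2}\big),\qquad \gamma=\min\{2,\max\{1,\,1+D/2-k\}\}.$$

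Here $k\in\{0,1,2\}$ counts the endpoints of the stretch that may be chosen after seeing the episode. At constant noise, every method that draws its lengths in advance, including MLMC, needs $\tilde\Omega(\varepsilon^{-3})$ steps. Choosing endpoints from the data lowers the exponent to $5/2$ or $11/4$ in low dimension, and each free endpoint offsets exactly two objectives. We also determine the exponents for Hölder and nonsmooth scalarizations.

## 1 Introduction

Concave scalarization expresses trade-offs among long-run quantities such as throughput, delay and fairness. It also creates a statistical difficulty: a trajectory supplies an empirical average $\hat J$, and $\mathbb E f(\hat J)\neq f(J)$. Naskar, Ganesh and Aggarwal [1] handle this in the constrained average-reward setting. They draw a random trajectory length, evaluate the constraint and the scalarization gradients on a few prefixes, and combine the results by MLMC. This relies on exact evaluation, so that differences between prefixes are small.

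Often the trade-off belongs to a user who cannot write it down but can rate a period of service. Two questions then arise. Is the bias still essentially free? And should the length of the rated trajectory still be drawn independently of what happens in it?

Both answers are negative in general. For smooth $f$, a rating is informative at accuracy $\varepsilon$ when $\hat J$ is within $h=\sqrt\varepsilon$ of $J$. A typical stretch needs length $h^{-2}$ to get that close. A stretch of length $h^{-1}$ does as well if the centered partial sums nearly coincide at its two ends. Shorter stretches can all fail, because their averages may be fractions with small denominators.

A given pair of endpoints produces such a coincidence with probability about $h^{D/2}$, and there are $h^{-k}$ pairs to try. Thus one free endpoint leads to the recurrence of a random walk, and two lead to its self-intersections. Table 1 shows the resulting exponents.

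| Access to $f,g$ | $D=2$ | $D=3$ | $D=4$ | $D=5$ | $D\ge6$ |
|---|---|---|---|---|---|
| Known functions [1] | 2 | 2 | 2 | 2 | 2 |
| Ratings, announced length (**this work**) | 3 | 3 | 3 | 3 | 3 |
| Ratings, any prefix (**this work**) | 5/2 | 11/4 | 3 | 3 | 3 |
| Ratings, any interval (**this work**) | 5/2 | 5/2 | 5/2 | 11/4 | 3 |

*Table 1: Exponent of $1/\varepsilon$ in the number of steps, for smooth scalarizations and constant rating noise. The last three rows have matching upper and lower bounds.*

Our contributions are the following.

- **A bias cost that no estimator avoids.** We prove a lower bound for all adaptive learners. It holds even when the MDP is known.
- **Debiasing by selection.** We select short stretches with unusually accurate averages and reweight them to cancel the first-order error. In low dimension this beats every method with announced lengths by a polynomial factor.
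- **Matching exponents.** The bounds agree for every $D\ge2$, protocol and noise level $\sigma\le1$, and for every smoothness from Lipschitz values to Lipschitz gradients. We assume neither a Slater condition nor a non-degenerate reward covariance.

## 2 Related works

**Known concave scalarizations.** The closest work is [1], together with its discounted predecessor [2]. Both use MLMC for functions of a mean, as developed in [5]. Guarantees of order $\varepsilon^{-2}$ are also available for tabular constrained problems [3] and under linear function approximation [4]. The gap between $\mathbb Ef(\hat J)$ and $f(J)$ is studied in [6]. All of these works can evaluate the utility at points of their choice.

**Learning from ratings.** Feedback on trajectory clips is common in practice [7]. The analyses of trajectory and segment feedback in [8, 9, 10] use a linear score, possibly passed through a known link. Noisy convex optimization [11] allows an unknown nonparametric function and achieves $\varepsilon^{-2}$, but its learner places queries directly. Ours must wait for the environment to produce them.

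**Nested simulation and random walks.** Balancing bias against variance with a fixed inner sample size gives the familiar exponents 3 for smooth functions and 4 for Lipschitz functions [12, 13]. Our fixed-length upper bound is this argument. Data-dependent inner sample sizes appear in [14], where they decide on which side of a known threshold a mean lies. The random-walk thresholds behind Table 1, and the second-moment method for them, are classical [15]. We also use regeneration [16] and bias-aware linear weights [17]. The additional ingredient here is a first-order cancellation for the selected stretches that is uniform over degenerate and lattice reward laws.

## 3 Problem setup

Consider a finite MDP with unknown kernel $P$, rewards $r(s,a)\in[0,1]^M$ and costs $c(s,a)\in[0,1]^N$. States, rewards and costs are observed along one trajectory. For $u\in\{r,c\}$, let $J_u^\pi$ be the long-run average of $u$ under a stationary policy $\pi$. We assume that

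$$f^*=\max_\pi\{f(J_r^\pi): g(J_c^\pi)\ge0\}$$

is feasible. An *$\varepsilon$-solution* is a stationary policy with $f(J_r^\pi)\ge f^*-\varepsilon$ and $g(J_c^\pi)\ge-\varepsilon$.

**Assumption 1 (Ergodicity).** There is a known integer $\tau$ such that, under every stationary policy and for all states $s,s'$, the first visit to $s'$ from $s$ at a time $t\ge1$ takes at most $\tau$ steps in expectation.

**Assumption 2 (Regularity of $f$ and $g$).** Each $\varphi\in\{f,g\}$ is an unknown function from its unit cube to $[-1,1]$. For a known $\beta\in[1,2]$, every $x$ has a vector $\nabla\varphi(x)$ of norm at most one such that, for all $y$,

$$0\le\varphi(x)+\nabla\varphi(x)\cdot(y-x)-\varphi(y)\le\|y-x\|^\beta. \tag{1}$$

**Remark 1.** These functions are concave and 1-Lipschitz. Up to scaling, $\beta=2$ is the smoothness assumption of [1], and $\beta=1$ allows every Lipschitz concave function, including the minimum.

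**Definition 1 (Rating protocols).** The learner chooses actions adaptively and divides time into consecutive episodes. After each episode it may submit one *clip*, meaning an interval $I$ of steps within that episode. It receives

$$f(\hat J_{r,I})+\sigma\zeta,\qquad g(\hat J_{c,I})+\sigma\zeta'.$$

Here $\hat J_{u,I}$ is the average of $u$ over the clip, $\zeta,\zeta'$ are fresh independent standard Gaussians, and $\sigma\in[0,1]$ is known. The permitted clips depend on $k$:

- $k=0$: a prefix whose length, possibly random, is announced when the episode starts;
- $k=1$: any prefix, chosen after seeing the episode;
- $k=2$: any interval, chosen after seeing the episode.

Every step counts toward the budget, whether rated or not.

Throughout, $D=\max\{M,N\}\ge2$ and

$$\gamma=\min\{2,\max\{1,\,1+D/2-k\}\}.$$

Constants $C,C_0,C_1$ depend only on $M,N,\beta$, and $C$ may change between occurrences. The notation $\tilde O$ hides a factor $C(\tau|\mathcal A|\ln(1/\varepsilon))^C$, and $\tilde\Omega$ hides a factor $C^{-1}\ln^{-C}(1/\varepsilon)$.

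## 4 Algorithm

The algorithm has four subroutines, and its pseudocode is in Appendix A. Given a working accuracy $\varepsilon$ and sufficiently large constants $C_0,C_1$, put

$$h=\varepsilon^{1/\beta},\quad L=\ln(C_0\tau/\varepsilon),\quad \Lambda=\tau L^2,\quad B=\lceil\tau^2L^8/h\rceil,\quad Q=(\tau L)^{C_1}h^{1-\gamma}.$$

**Return-Set Estimation:** Run the uniform policy and form the empirical kernel $\hat P$. Let $\mathcal K\subset\mathbb R^{M+N}$ be the polytope of vectors $\sum_{s,a}\nu(s,a)(r,c)(s,a)$, where $\nu$ ranges over the stationary state-action distributions of $\hat P$. For each point of $\mathcal K$, fix such a $\nu$ and a policy that induces it.

**Clip Selection:** Fix $(\varphi,u)\in\{(f,r),(g,c)\}$, a policy $\pi$, and a point $x$ of the cube with $\|x-J_u^\pi\|\le\varepsilon$. We run $\pi$ in order to estimate $\varphi(x)$.

If $\gamma=2$, submit $H=\lceil(h^2+\sigma^2)/\varepsilon^2\rceil$ consecutive whole episodes of length $\lceil\tau^2/h^2\rceil$. This case includes $k=0$.

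If $\gamma<2$, first walk to a fixed state $s^\circ$ in an unrated episode. A *cycle* runs from one visit to $s^\circ$ to the next. Run $H=\lceil1600\,Q(h^2+\sigma^2)/\varepsilon^2\rceil$ episodes of $3B$ cycles each. Abort if the initial walk or any cycle exceeds $\Lambda$ steps. Identifying a clip with its set of cycles, the $B^k$ *candidates* of an episode are

$$\{1,\dots,j\},\quad B<j\le2B\qquad(k=1),$$

$$\{i,\dots,j\},\quad 1\le i\le B,\ \ 2B<j\le3B\qquad(k=2).$$

A candidate is *accepted* if its average is within $3h$ of $x$. Submit a uniformly random accepted candidate, if there is one.

**Rating Aggregation:** Let $x_i$ be the submitted averages and $y_i$ their ratings. Return $\sum_ia_iy_i$, where the real weights minimize

$$\mathcal R(a)=\Big\|\sum_ia_i(x_i-x)\Big\|+\sum_i|a_i|\,\|x_i-x\|^\beta+\sigma\|a\|_2\quad\text{subject to}\quad\sum_ia_i=1. \tag{2}$$

Return zero after an abort, or if nothing was submitted.

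**Policy Search:** Bisect on a level $v\in[-1,1]$. At each level, maximize $\min\{f-v,g\}$ over $\mathcal K$ by nested ternary search, using the estimates above.

## 5 Main results

**Theorem 1 (*Minimax sample complexity*).** Let $\varepsilon$ be smaller than a constant depending only on $M,N,\beta$.

1. Under Assumptions 1 and 2, Algorithm 1, run with $\varepsilon$ reduced by a polylogarithmic factor, returns an $\varepsilon$-solution with probability at least $3/4$. Its number of steps is
$$\tilde O\big(\varepsilon^{-2}+\sigma^2\varepsilon^{-2-\gamma/\beta}\big).$$
2. Suppose a learner in protocol $k$ achieves this success probability within $T$ steps on all instances with two actions and $\tau=4^D$. Then
$$T=\tilde\Omega\big(\varepsilon^{-2}+\sigma^2\varepsilon^{-2-\gamma/\beta}\big).$$

The second term of the lower bound holds even for a known MDP and nondecreasing scalarizations. The lower bound also holds if each episode may submit one permitted clip from every length class $[2^j,2^{j+1})$.

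**Remark 2 (*MLMC*).** The scalar estimators of [1] use prefixes of lengths $1$, $2^{q-1}$ and $2^q$, with $q$ drawn in advance. By the last sentence of the theorem, every way of combining noisy ratings of these prefixes needs $\tilde\Omega(\sigma^2\varepsilon^{-3})$ steps when $\beta=2$.

**Remark 3 (*When the bias is free*).** The rate $\varepsilon^{-2}$ survives exactly when $\sigma$ is at most of order $\varepsilon^{\gamma/(2\beta)}$, up to logarithms. At constant noise, the three possible exponents are $5/2,\,11/4,\,3$ for smooth scalarizations and $3,\,7/2,\,4$ for Lipschitz ones.

**Remark 4 (*Scope*).** The theorem is sharp in $\varepsilon$ and $\sigma$. We do not optimize the hidden factors. Unlike [1], our policy search is tabular. The evaluation guarantee in Theorem 2 below uses only the hitting time of one state, and applies to any parametrized policy.

## 6 Proof outline for Theorem 1

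The proof has four steps, with details in the appendices:

1. Estimate the moments of a random walk near the origin, uniformly over its increment law.
2. Construct weights that cancel the first-order error of the selected clips.
3. Optimize with polylogarithmically many evaluations.
4. Bound the number of informative clips available to any learner.

**Step 1. Local moments of a random walk.** Let $\xi_1,\dots,\xi_{3B}$ be i.i.d. centered vectors of dimension at most $D$, with $\|\xi_i\|\le1$. After restricting to their span and rotating, their covariance is $\operatorname{diag}(\lambda_j)$ with $0<\lambda_j\le1$. For an index set $I$, put $X_I=\sum_{i\in I}\xi_i$. Define

$$K_R(x)=e^{-\|x\|^2/(2R^2)},\qquad p_R(n)=\prod_j(1+n\lambda_j/R^2)^{-1/2},$$

$$Z_I=\Big(\frac{X_{I,j}}{\sqrt{B\lambda_j}}\Big)_j,\qquad Y_I=\Big(1,\Big(\frac{X_{I,j}}{\min\{L,\sqrt{B\lambda_j}\}}\Big)_j\Big),\qquad \Gamma_I=\mathbb E\big[K_L(X_I)Y_IY_I^\top\big].$$

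**Lemma 1 (*Local moments*).** Let $L$ be sufficiently large in terms of $D$. If $B\le e^{3L}$, $R\ge L$ and $|I\cap I'|\ge B$, then:

(a) all eigenvalues of $\Gamma_I$ lie between $C^{-1}p_L(B)$ and $Cp_L(B)$;

(b) $\mathbb E\big[K_R(X_I)K_R(X_{I'})(1+\|Z_I\|^2)\big]\le C\,p_R(B)\,p_R(|I\triangle I'|)$.

**Step 2. Evaluation from selected clips.** Simply averaging accepted clips could leave an error of order $h$, whereas we need $h^\beta$. Lemma 1(a) supplies correcting weights, and Lemma 1(b) controls their variance.

Let $\gamma<2$, and condition each cycle to have length at most $\Lambda$. Let $\tilde J$ be the expected sum of $u$ over such a cycle, divided by its expected length.

**Lemma 2 (*Balancing weights*).** Let $\hat J$ be the average submitted in one episode of conditioned cycles. There is a random weight $W$, determined by the episode and the selection and equal to zero if nothing is submitted, such that

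$$\mathbb EW\ge\tfrac34,\qquad\mathbb E|W|\le C,\qquad\big\|\mathbb E[W(\hat J-\tilde J)]\big\|\le\varepsilon,\qquad\mathbb EW^2\le Q.$$

The algorithm need not know $W$. Its existence bounds the minimum in (2).

**Theorem 2 (*Evaluation error*).** From any starting state, Clip Selection and Rating Aggregation estimate $\varphi(x)$ within $C\varepsilon$ with probability at least $3/4$. They use at most $(\tau L)^C\varepsilon^{-2}(1+\sigma^2h^{-\gamma})$ steps.

**Step 3. Optimization.** The polytope $\mathcal K$ approximates the achievable returns within $\varepsilon$ (Lemma 4), and the search needs only $L^C$ evaluations (Lemma 5). With Theorem 2, this gives the upper bound.

**Step 4. Lower bound.** Let $x_0=(\frac12+2h,\frac12,\dots,\frac12)\in\mathbb R^D$, with $h$ small. Consider states $s\in\{0,1\}^D$ and the signal $u(s,a)=s$. Each action draws the next state from a product Bernoulli law whose mean is within $h$ of $x_0$. The initial state has the product law with mean $x_0$. Call a clip *informative* if its average is within $h$ of $x_0$.

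**Lemma 3 (*Informative clips are rare*).** In $T\le h^{-6}$ steps, any learner in protocol $k$ submits at most

$$C\,T\,h^\gamma\ln^{2D+1}(1/h)$$

informative clips in expectation. This holds even with one clip per length class in each episode.

We then construct two scalarizations that require different policies and agree on all uninformative clips.

## 7 Conclusions

When scalarizations are available only through noisy ratings of actual experience, their bias has a polynomial cost. We determined that cost and showed that, in low dimension, the optimal method chooses what to rate after seeing the data. The sharp dependence on mixing, and a policy search with the same exponents for general parametrizations, remain open.

## A Pseudocode

**Algorithm 1 (Search with selected clips).**

1. Build $\mathcal K$ to the accuracy of Lemma 4(c).
2. To evaluate $f$ or $g$ at a point of $\mathcal K$, run Clip Selection and Rating Aggregation $\lceil CL\rceil$ times with that point's policy, and take the median.
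3. To test a level $v$, apply Lemma 5 to $F_v=\min\{f-v,g\}$. It returns a point $x_v$ and a value $\hat F_v$, with error bound $\varepsilon'=L^C\varepsilon$. The level *passes* if $\hat F_v\ge-2\varepsilon'$.
4. Set $v_-=-1$ and $v_+=1$, and test $v_-$. While $v_+-v_->\varepsilon$, test the midpoint. Assign it to $v_-$ if it passes and to $v_+$ otherwise.
5. Output the policy of $x_{v_-}$.

## B Proof of Lemma 1: Analysis of local moments

We use two immediate facts: $p_R(\theta n)\le\theta^{-D/2}p_R(n)$ for $0<\theta\le1$, and $p_R(n)\ge e^{-CL}$ for $n\le3B$.

**Characteristic functions.** Let $\chi(t)=\mathbb Ee^{it\cdot\xi}$ and $q(t)=\sum_j\lambda_jt_j^2$. Suppose $\|t\|\le\eta$ with $\eta$ small. Then $|t\cdot\xi|\le\eta$, so Taylor's formula and Cauchy–Schwarz give

$$\chi=1-\tfrac q2+O(\eta q),\quad \partial_j\chi=-\lambda_jt_j+O\big(\eta\sqrt{\lambda_jq}\big),\quad \partial_j\partial_l\chi=-\lambda_j\mathbf 1_{j=l}+O\big(\eta\sqrt{\lambda_j\lambda_l}\big).$$

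Since $q\le\eta^2$ and $|\lambda_jt_j|\le\sqrt{\lambda_jq}$, the same estimates hold for $\ln\chi$, with the leading 1 removed.

Put $\mathcal D_j=(B\lambda_j)^{-1/2}\partial_j$. For $n\le3B$, the function $n\ln\chi+nq/2$ and its first and second $\mathcal D$-derivatives are respectively $O(\eta nq)$, $O(\eta\sqrt{nq})$ and $O(\eta)$. The first and second $\mathcal D$-derivatives of $nq$ are $O(\sqrt{nq})$ and $O(1)$. Exponentiating and absorbing powers of $nq$ gives, for multi-indices $|\alpha|\le2$,

$$\big|\mathcal D^\alpha(\chi^n-e^{-nq/2})\big|\le C\eta e^{-nq/4},\qquad|\mathcal D^\alpha\chi^n|\le Ce^{-nq/4}. \tag{3}$$

The constant does not depend on $\eta$. For arbitrary $t$, both $|\mathcal D^\alpha\chi^n|$ and $|\mathcal D^\alpha e^{-nq/2}|$ are at most 3, because each normalized coordinate has variance $n/B\le3$.

**Part (a).** Let $n=|I|\in[B,3B]$. Every entry of $Y_IY_I^\top$ has the form $(X_I/L)^{\alpha'}Z_I^{\alpha}$ with $|\alpha|+|\alpha'|\le2$. For a standard Gaussian vector $\zeta$ and the Hermite polynomial $\mathrm{He}_{\alpha'}$,

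$$\mathbb E\big[\mathrm{He}_{\alpha'}(\zeta)e^{i\zeta\cdot y}\big]=(iy)^{\alpha'}e^{-\|y\|^2/2}.$$

The corresponding entry of $\Gamma_I$ is therefore

$$(-i)^{|\alpha|+|\alpha'|}\,\mathbb E\big[\mathrm{He}_{\alpha'}(\zeta)\,(\mathcal D^\alpha\chi^n)(\zeta/L)\big].$$

Replace $X_I$ by a centered Gaussian with the same covariance. By (3) and $|\mathrm{He}_{\alpha'}(\zeta)|\le Ce^{\|\zeta\|^2/8}$, the entry changes by at most

$$C\eta\,\mathbb Ee^{\|\zeta\|^2/8-nq(\zeta/L)/4}+C\,\mathbb E\big[e^{\|\zeta\|^2/8};\|\zeta\|>\eta L\big]\le C\eta\,p_L(B)+Ce^{-\eta^2L^2/4}.$$

In the Gaussian case the matrix is diagonal. Its entries are $p_L(n)$ and

$$p_L(n)\,\frac{\big((n\lambda_j)^{-1}+L^{-2}\big)^{-1}}{\min\{L^2,B\lambda_j\}}\in\big[\tfrac12p_L(n),\,3p_L(n)\big].$$

Choosing $\eta$ small and then $L$ large proves (a).

**Part (b).** Let $a=|I\setminus I'|$, $b=|I\cap I'|$ and $a'=|I'\setminus I|$. With independent $t,t'\sim\mathcal N(0,R^{-2}\mathrm{Id})$, the left side equals

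$$\mathbb E_{t,t'}\Big[\Big(1-\sum_j\mathcal D_j^2\Big)\chi(t)^a\chi(t+t')^b\chi(t')^{a'}\Big],$$

where derivatives act on $t$. The integrand is bounded by $1+3D$. Hence the region $\max\{\|t\|,\|t'\|\}>\eta/2$ contributes at most $Ce^{-L^2/C}$, which is smaller than the claimed bound. Elsewhere, (3) and the product rule bound the integrand by

$$C\exp\big(-[aq(t)+bq(t+t')+a'q(t')]/4\big).$$

This expression is symmetric, so assume $a\ge a'$ and drop its last term. The Gaussian integral over $t'$ is largest at $t=0$, where it equals $p_R(b/2)$. The integral over $t$ then gives $p_R(a/2)$. Since $b\ge B$ and $a\ge|I\triangle I'|/2$, (b) follows. ∎

## C Proof of Lemma 2: Analysis of clip selection

Let $\ell_i$ and $S_i$ be the length and the sum of $u$ in the $i$th conditioned cycle. The vectors

$$\xi_i=\frac{S_i-\ell_i\tilde J}{\sqrt D\,\Lambda}$$

are i.i.d., centered and of norm at most one. Any two candidates share at least $B$ cycles, and $B\le e^{3L}$, so Lemma 1 applies. With $\ell_I=\sum_{i\in I}\ell_i\in[B,3B\Lambda]$, a candidate's average satisfies

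$$\hat J_I-\tilde J=\sqrt D\,\Lambda\,X_I/\ell_I. \tag{4}$$

Lemma 4(a) gives $\|x-\tilde J\|\le2\varepsilon\le2h$. Consequently,

$$I\text{ rejected}\ \Rightarrow\ \|X_I\|\ge L^2,\qquad I\text{ accepted}\ \Rightarrow\ \|X_I\|\le R:=15Bh. \tag{5}$$

Note that $L\le R\le(\tau L)^C$.

**One candidate.** Write $p=p_L(B)$. Let $w_I$ be the first coordinate of $K_L(X_I)\Gamma_I^{-1}Y_I$. Then $\mathbb E[w_IY_I]=(1,0,\dots,0)$, so $\mathbb Ew_I=1$ and $\mathbb E[w_IX_I]=0$. By Lemma 1(a) and $\|Y_I\|\ge1$,

$$|w_I|\le Cp^{-1}K_L(X_I)\|Y_I\|,\qquad\mathbb E|w_I|\le C,\qquad\mathbb Ew_I^2\le C/p. \tag{6}$$

Put $v_I=w_I\ell_I/\mathbb E\ell_I$. Then $|v_I|\le\Lambda|w_I|$, and (4) gives the exact cancellation

$$\mathbb E\big[v_I(\hat J_I-\tilde J)\big]=0. \tag{7}$$

Hoeffding's inequality gives $\mathbb P(|\ell_I/\mathbb E\ell_I-1|>1/L)\le2e^{-2L^2}$. Using (6), with Cauchy–Schwarz on this exceptional event, we get $\mathbb E|v_I-w_I|\le C/L$. Moreover, (5), (6) and $\mathbb E\|Y_I\|^2\le CB$ give

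$$\mathbb E\big[|v_I|;\ I\text{ rejected}\big]\le e^{CL-L^2/2}. \tag{8}$$

**The episode weight.** Let $V$ be the number of accepted candidates and $\hat I$ the submitted one. Set $W=B^{-k}Vv_{\hat I}$, with $W=0$ if $V=0$. Since the selection is uniform, for any function $G$,

$$\mathbb E[WG(\hat J)]=B^{-k}\sum_I\mathbb E\big[v_IG(\hat J_I);\ I\text{ accepted}\big].$$

The same identity holds with $|W|$ and $|v_I|$. The first three claims now follow from (6)–(8) and $\mathbb E|v_I-w_I|\le C/L$, because $L$ is large and $e^{-L}\le\varepsilon$.

**Second moment.** By (5), $V\le2\sum_{I'}K_R(X_{I'})$. Also $\|Y_I\|^2\le1+\|X_I\|^2/L^2+\|Z_I\|^2$, so

$$K_L(X_I)^2\|Y_I\|^2\le CK_R(X_I)(1+\|Z_I\|^2).$$

Lemma 1(b) therefore yields

$$\mathbb EW^2\le B^{-2k}\,\mathbb E\Big[V\sum_Iv_I^2\Big]\le\frac{C\Lambda^2}{B^{2k}p^2}\sum_{I,I'}p_R(B)\,p_R(|I\triangle I'|).$$

We have $p_R(n)\le R^Dp_L(n)$. For $z\in[0,1]$ we also have $(1+Bz)/(1+nz)\le1+B/(1+n)$. Hence $p_L(n)\le Cp\,(B/(1+n))^{D/2}$ for $n\le2B$.

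For fixed $I$, at most $C(1+n)^{k-1}$ candidates $I'$ have $|I\triangle I'|=n$. Thus

$$\mathbb EW^2\le C\Lambda^2R^{2D}B^{D/2-k}\sum_{n=0}^{2B}(1+n)^{k-1-D/2}\le C\Lambda^2R^{2D}L\,B^{\max\{0,\,D/2-k\}}.$$

The last exponent is $\gamma-1$, so the right side is at most $Q$ when $C_1$ is large. ∎

## D Proof of Theorem 2: Analysis of rating aggregation

By (1), the first two terms of $\mathcal R(a)$ bound $|\sum_ia_i\varphi(x_i)-\varphi(x)|$. The clips and weights do not depend on this run's ratings. Conditionally on them, the remaining error is $\mathcal N(0,\sigma^2\|a\|_2^2)$. The total error is therefore at most $3\mathcal R(a)$ with probability at least $0.99$. It suffices to exhibit weights with $\mathcal R(a)\le C\varepsilon$ with probability at least $0.9$.

**Case $\gamma=2$.** Take $a_i=1/H$. Apply Lemma 4(b) to each episode and to their union:

$$\mathbb E\|x_i-J_u^\pi\|^2\le Ch^2,\qquad\mathbb E\Big\|\frac1H\sum_ix_i-J_u^\pi\Big\|^2\le\frac{Ch^2}{H}\le C\varepsilon^2.$$

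Since $\|x-J_u^\pi\|\le\varepsilon\le h$, $h^\beta=\varepsilon$ and $\sigma/\sqrt H\le\varepsilon$, we get $\mathbb E\mathcal R(a)\le C\varepsilon$. Markov's inequality finishes this case.

**Case $\gamma<2$.** There are at most $e^{CL}$ cycles, so by Lemma 4(a) the probability of an abort is at most $0.01$. Conditionally on no abort, the episodes are i.i.d. with the law in Lemma 2. Let $W_i$ be their weights, and note that submitted averages satisfy $\|x_i-\tilde J\|\le5h$. By Chebyshev's and Markov's inequalities, each of the following holds with probability at least $0.99$:

$$\sum_iW_i\ge H/2,\qquad\sum_i|W_i|\le CH,\qquad\sum_iW_i^2\le100HQ,$$

$$\Big\|\frac1H\sum_iW_i(x_i-\tilde J)\Big\|\le\varepsilon+50h\sqrt{Q/H}.$$

For $a_i=W_i/\sum_jW_j$, these imply

$$\mathcal R(a)\le C\big(\varepsilon+h^\beta+(h+\sigma)\sqrt{Q/H}\big)\le C\varepsilon.$$

In both cases the number of steps is at most $(\tau L)^Ch^{-\gamma}(h^2+\sigma^2)\varepsilon^{-2}$. Since $\gamma\le2$, the theorem follows. ∎

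## E Proof of Lemma 3: Counting informative clips

In this appendix, $L=\ln(1/h)$.

**Short clips.** The first coordinate of an informative average lies in $[\frac12+h,\frac12+3h]$. A fraction with denominator $m$ that exceeds $\frac12$ does so by at least $1/(2m)$. Informative clips therefore have length at least $1/(6h)$. We count separately those of length in $[n,2n)$, for each power of two $n$ with $1/(12h)\le n\le T$.

**Removing the control.** Generate coordinate $m$ of $s_t$ by comparing an independent uniform variable $U_{t,m}$ with its conditional mean. Let $b_t$ be the outcome obtained with mean $x_0$ instead, and put $X_j=\sum_{t<j}(b_t-x_0)$. Whatever the learner does, $s_t\ne b_t$ requires $|U_{t,m}-x_{0,m}|\le h$ for some $m$. Call such times exceptional.

Let $\mathcal E$ be the event that, for all $0\le i<j\le2T$:

- the interval $[i,j)$ has at most $L^2(1+h(j-i))$ exceptional times;
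- $\|X_j-X_i\|\le L\sqrt{j-i}$.

Chernoff's and Hoeffding's bounds give $\mathbb P(\mathcal E^c)\le CT^2e^{-L^2/C}\le h^2$. On $\mathcal E$, an informative clip $[i,j)$ of class $n$ satisfies $\|X_j-X_i\|\le CL^2hn$.

**Checkpoints.** For $k\le1$, a checkpoint is a time at which an episode completes its first $n/2$ steps. For $k=2$, the checkpoints are the multiples of $n/2$ below $T$. In both cases there are at most $3T/n$ of them. They are stopping times for the filtration generated by the learner's history and $U_0,\dots,U_t$.

Assign each clip of class $n$ to its episode's checkpoint if $k\le1$, and to the first checkpoint it contains if $k=2$. Distinct clips receive distinct checkpoints. A clip $[i,j)$ assigned to $t_0$ satisfies

$$t_0-n/2\le i\le t_0,\qquad t_0+n/2\le j\le t_0+2n.$$

Only $k$ of its endpoints are undetermined at time $t_0$.

**Probability at one checkpoint.** Suppose $n\le h^{-2}$. Round the undetermined endpoints outward to multiples of $\Delta=\lceil h^2n^2\rceil$, which is at most $\min\{n,Ch^2n^2\}$. The rounded pair $(i',j')$ belongs to a list of at most $C(h^2n)^{-k}$ pairs known at $t_0$. On $\mathcal E$ it still satisfies

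$$\|X_{j'}-X_{i'}\|\le CL^2hn. \tag{9}$$

Given the history at $t_0$, this difference includes at least $n/2-1$ fresh increments. Their sum has independent shifted binomial coordinates, each with largest point mass at most $C/\sqrt n$. So (9) has conditional probability at most $(CL^2h\sqrt n)^D$ for each listed pair. The expected number of informative clips of class $n$ on $\mathcal E$ is therefore at most

$$CL^{2D}\,\frac Tn\,(h^2n)^{D/2-k}.$$

**Summation.** This bound is a power of $n$. Over $1/(12h)\le n\le h^{-2}$, it is at most $CL^{2D}T\max\{h^{1+D/2-k},h^2\}$, and there are $O(L)$ such classes. Classes with $n>h^{-2}$ contribute at most $\sum_n3T/n\le6Th^2$.

Counting checkpoints alone also bounds the total by $CTh$ on every sample path. In particular, $\mathcal E^c$ contributes at most $CTh^3$. Taking the smaller of the two overall bounds proves the lemma. ∎

## F Proof of Theorem 1

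**Upper bound.** Algorithm 1 requests $L^C$ values. By Theorem 2 and the Azuma–Hoeffding inequality, each median has error at most $C\varepsilon$ except with probability $e^{-L}$. With probability at least $3/4$, all medians are accurate and Lemma 4(c) holds. Work on this event.

The polytope $\mathcal K$ contains a point within $\varepsilon$ of the optimal returns. For $v\le f^*$, this gives $\sup F_v\ge-\varepsilon$, so $v$ passes. Hence $v_-$ is always a level that passed, and $v_+\ge f^*$. At termination,

$$v_-\ge f^*-\varepsilon,\qquad F_{v_-}(x_{v_-})\ge-3\varepsilon'.$$

Passing from $x_{v_-}$ to its policy loses at most another $\varepsilon$, so the output is a $5\varepsilon'$-solution. Reducing the working accuracy by a polylogarithmic factor and adding the costs in Lemma 4(c) and Theorem 2 proves part 1.

**Lower bound: the rating term.** Put $\mathbf d=(1,-1,0,\dots,0)/\sqrt2$. Use the MDP of Step 4 with two actions of means $x_0\pm h\mathbf d$. Every transition has probability at least $4^{-D}$, so Assumption 1 holds. The achievable averages are $x_0+th\mathbf d$ with $|t|\le1$.

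Fix a smooth $\omega\ge0$ supported in the unit ball, with $\omega(0)=1$. For a small constant $b_0>0$, define

$$G_\pm(y)=1-(1+\|y\|^2)^{\beta/2}\pm b_0(\mathbf d\cdot y)\,\omega(y).$$

These functions are concave, because $(1+\|y\|^2)^{\beta/2}$ is convex and is strongly convex on the unit ball. Moreover, $G_\pm(t\mathbf d)\le0$ when $\pm t\le0$. Their nonzero slopes at the origin give $\max_{|t|\le1}G_\pm(t\mathbf d)\ge b_3$ for a constant $b_3>0$.

We have $\|\nabla G_\pm(y)\|\le C(1+\|y\|)^{\beta-1}$ and $\|\nabla^2G_\pm(y)\|\le C(1+\|y\|)^{\beta-2}$. Using the Hessian bound when $\|y-y'\|\le(1+\|y\|)/2$, and the gradient bound otherwise, gives

$$\|\nabla G_\pm(y)-\nabla G_\pm(y')\|\le C\|y-y'\|^{\beta-1}.$$

Choose small constants $b_2\ll b_1$, define $h$ by $b_2b_3h^\beta=2\varepsilon$, and set

$$\varphi_\pm(x)=b_1\sum_m(x-x_0)_m+b_2h^\beta G_\pm\Big(\frac{x-x_0}{h}\Big)-2\varepsilon.$$

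By the preceding bounds, these functions satisfy Assumption 2 and increase in each coordinate. If $D=M$, take $f=\varphi_\pm$ and $g=0$. Otherwise take $g=\varphi_\pm$ and $f=0$.

On the achievable segment, $\varphi_\pm$ has a nonnegative maximum and is at most $-2\varepsilon$ wherever $\pm t\le0$. Thus both problems are feasible and have no common $\varepsilon$-solution. A successful learner's two transcript laws are at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

The two instances share their dynamics. Their mean ratings differ only on informative clips, and by at most $Ch^\beta$. If $\sigma>0$ and $T\le h^{-6}$, the chain rule and Lemma 3 give

$$\frac12\le\frac{Ch^{2\beta}}{\sigma^2}\,Th^\gamma\ln^{2D+1}(1/h).$$

Hence $T=\tilde\Omega(\sigma^2\varepsilon^{-2-\gamma/\beta})$. This is immediate if $\sigma=0$ or $T>h^{-6}$, since $2\beta+\gamma\le6$.

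**Lower bound: the term $\varepsilon^{-2}$.** Take states $\{0,1\}$, $r_1(s,a)=s$, $f(x)=x_1$ and $g=0$. The two actions lead to state 1 with probabilities $\frac12\pm4\varepsilon$, in an unknown order. An $\varepsilon$-solution uses the better action with stationary frequency at least $7/8$. A policy's action frequencies under the two orders differ by at most $8\varepsilon$, so no policy solves both instances.

Each transition contributes $O(\varepsilon^2)$ to the KL divergence, and ratings contribute nothing. Pinsker's inequality gives $T=\Omega(\varepsilon^{-2})$. ∎

## G Technical lemmas

**Lemma 4 (Consequences of ergodicity).** Under Assumption 1, the following hold.

(a) From any state, the time to reach $s^\circ$ exceeds $\Lambda$ with probability at most $2^{1-L^2/2}$. Moreover, $\|\tilde J-J_u^\pi\|\le\varepsilon$.

(b) From any state, the average of $u$ over $n$ steps of $\pi$ has mean squared distance at most $C\tau^2/n$ from $J_u^\pi$.

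(c) After $\tilde O(\varepsilon^{-2})$ steps, the following holds with probability at least $0.9$. Each point of $\mathcal K$ is within $\varepsilon$ of its policy's true returns, and each stationary policy's true returns are within $\varepsilon$ of $\mathcal K$.

*Proof.* (a) Markov's inequality and the Markov property give $\mathbb P(\ell>2\tau j)\le2^{-j}$ for the hitting time $\ell$. For an unconditioned cycle with sum $S$, the renewal-reward identity is $\mathbb E[S-\ell J_u^\pi]=0$. Therefore

$$\|\tilde J-J_u^\pi\|\le\sqrt D\,\frac{\mathbb E[\ell;\ell>\Lambda]}{\mathbb E[\ell;\ell\le\Lambda]}\le C\Lambda2^{-L^2/2}\le\varepsilon.$$

(b) Fix a coordinate of $u$. Let $V^\pi(s)$ be the expected sum of $u-J_u^\pi$ from $s$ until the next visit to $s^\circ$. Then $|V^\pi|\le\tau$ and $V^\pi(s^\circ)=0$. The variables

$$u(s_t,a_t)-J_u^\pi+V^\pi(s_{t+1})-V^\pi(s_t)$$

are martingale differences bounded by $3\tau$. Summing them proves the claim.

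(c) Let $\nu$ be stationary for $\hat P$ and $\pi$. The Poisson equation from (b) gives, in each coordinate,

$$\sum_{s,a}\nu(s,a)u(s,a)-J_u^\pi=\sum_{s,a}\nu(s,a)\big[(\hat P-P)V^\pi\big](s,a).$$

Every policy has such a $\nu$. Both claims therefore follow if each row of $\hat P$ has $\ell_1$ error at most $\varepsilon/(\tau\sqrt{M+N})$.

Kac's formula gives $|\mathcal S|\le\tau$. By Hoeffding's inequality, the first $n_0=\tilde O(\varepsilon^{-2})$ transitions from each pair achieve the required accuracy with probability at least $0.95$. Under the uniform policy, collecting them takes at most $C|\mathcal S||\mathcal A|^2\tau n_0$ steps in expectation. Stopping at twenty times this bound fails with probability at most $0.05$. ∎

**Lemma 5 (Nested ternary search).** Let $F$ be a concave function with values in $[-2,1]$ on a known nonempty polytope in $\mathbb R^m$. Suppose it can be evaluated with error at most $\eta\le1$. Then $(C\ln(4/\eta))^m$ evaluations produce a point $x$ and a number $\hat F$ that is within $(C\ln(4/\eta))^m\eta$ of both $F(x)$ and $\sup F$.

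*Proof.* We use induction on $m$. For $m=0$, one evaluation suffices. Otherwise, $G(t)=\sup\{F(x):x_1=t\}$ is concave on an interval, and induction evaluates it with error $\eta'=(C\ln(4/\eta))^{m-1}\eta$. If the interval is a point, we are done. Otherwise rescale it to $[0,1]$.

Evaluate $G$ at the two trisection points of the current interval, and discard the outer third next to the smaller estimate. By concavity, every discarded value is at most the value at the adjacent trisection point plus $2\eta'$. After $O(\ln(4/\eta))$ rounds, the interval has length at most $\eta/2$, and its supremum is within $O(\eta'\ln(4/\eta))$ of $\sup F$.

Take any $t$ in this interval and put $t'=(1-\eta)t+\eta/2$. For every $w$ in the interval, $t'=(1-\eta)w+\eta w'$ for some $w'\in[0,1]$. Hence $G(t')\ge G(w)-3\eta$. Return the output of the inductive call at $t'$. ∎
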